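# The Smallest Attainable Bias in Estimating Expected Shortfall from Dependent Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine the order of the smallest worst-case bias of an estimator of expected shortfall, at a fixed level $p<1/2$, whose variance is $O(1/n)$. The losses are stationary with strong mixing coefficients $O(k^{-a})$. Their quantile function is Hölder of order $r\ge1$ near $1-p$. Their tail quantiles have an envelope $H$ that satisfies a monotonicity condition and the usual integral condition for the central limit theorem. The order is then
$$(n\log n)^{-(r+1)/2}+n^{-a}H(n^{-a}).$$
It is attained by a blockwise kernel estimator with the same normal limit as the sample expected shortfall. The second term is a barrier created by dependence and tail weight. It binds every estimator, whatever its variance and however large $r$ is.

**KEYWORDS:** bias reduction, expected shortfall, kernel estimator, lower bound, strong mixing.

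## 1. INTRODUCTION

Expected shortfall (ES) measures the risk of a position by averaging its worst losses. Let $\{Y_t\}$ be a strictly stationary series of losses with distribution function $F$ and quantile function $Q(u)=\inf\{y:F(y)\ge u\}$. Fix $0<p<1/2$ and put $q=1-p$. The value at risk and the ES are
$$\nu_p=Q(q),\qquad \mu_p=p^{-1}\int_q^1Q(u)\,du .$$
We estimate $\mu_p$ from $Y_1,\dots,Y_n$ without a parametric model for $F$ or for the dependence.

Chen (2008) compared the sample ES with the kernel estimator of Scaillet (2004). His assumptions include geometric mixing, a moment of order above two, and a twice continuously differentiable density near $\nu_p$. He proved that the two estimators have the same normal limit. He also proved that smoothing with bandwidth $h$ leaves the variance unchanged at order $h/n$ while adding a bias of order $h^2$. Limit theory for the sample ES is now available under much weaker conditions; see Zwingmann and Holzmann (2016) and Dedecker and Merlevède (2022). Bartl and Eckstein (2024) and Lovas and Tukora (2026) obtain deviation bounds for estimators built from blocks.

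The sample ES is biased as well. For independent data, Ko, Russo and Shyamalkumar (2009) found the leading term of its bias, which has order $1/n$. They proposed a correction and showed that no nonparametric estimator is exactly unbiased. Bootstrap corrections were studied by Kim and Hardy (2007) and Ahn and Shyamalkumar (2010), and jackknifed kernel estimators by Yu et al. (2010). These methods address a leading bias term. To our knowledge, the literature does not say how much bias must remain, or how the answer depends on serial dependence.

This paper answers both questions up to constant factors, under polynomial mixing and the conditions in Section 3. In Chen's setting, with a density that is positive at $\nu_p$, the new estimator keeps the normal limit and has bias $O\{(n\log n)^{-2}\}$. No estimator with polynomially bounded variance has a worst-case bias of smaller order. Under slower mixing a different obstruction takes over: a rare episode can last as long as the whole sample, and the data do not reveal that it is rare.

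Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples. All proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Write $x_+=\max(x,0)$. For distribution functions with finite means,
$$\mu_p(G)-\mu_p(F)=-p^{-1}\int\big[\{G(y)-q\}_+-\{F(y)-q\}_+\big]\,dy. \tag{1}$$
The sample ES takes $G$ to be the empirical distribution function, so its bias comes from the corner of $x_+$. We smooth this corner and then estimate the smoothed function almost without bias.

Let $K$ be a smooth real kernel such that, for some $C,c>0$,
$$\int K=1,\qquad \int u^jK(u)\,du=0\ \ (j\ge1),\qquad |K^{(k)}(u)|\le C2^ke^{-c\sqrt{|u|}}\ \ (k\ge0). \tag{2}$$
A flat-top kernel in the sense of Politis and Romano (1999) can be chosen to satisfy (2). Take its Fourier transform $\hat K$ to be even, equal to one near zero, supported in $[-1,1]$, and such that $|\hat K^{(j)}|\le C^{j+1}(j!)^2$. The usual cutoff function built from $e^{-1/t}$ has these properties. The $j$th derivative of $\omega^k\hat K(\omega)$ is then at most $2^kC'^{\,j+1}(j!)^2$ in absolute value, and about $c\sqrt{|u|}$ integrations by parts give the bound in (2).

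For a bandwidth $h$, set
$$\phi(x)=\int(x-hu)_+K(u)\,du .$$
Let $M=2\lceil\log^2n\rceil+1$ and $(M)_k=M!/(M-k)!$. Let $e_k$ be the $k$th elementary symmetric polynomial, with $e_0=1$. For $z\in\mathbb R^M$ define
$$\Phi(z;u)=\sum_{k=0}^M\phi^{(k)}(u)\,\frac{e_k(z_1-u,\dots,z_M-u)}{(M)_k}. \tag{3}$$
This is a Taylor expansion about $u$ in which powers are replaced by U-statistics. With $u$ equal to the mean of independent observations, it is the expansion of Zhou, Li and Zhang (2021); Jiao and Han (2020) give a sample-splitting version. We apply it to block averages and centre it at their median, borrowing the median-of-means idea.

Put $\ell=\lfloor n/(2M)\rfloor$ and cut the first $2M\ell$ observations into consecutive blocks of length $\ell$. The odd blocks form one half-sample and the even blocks the other. For a given half-sample, let $F_1,\dots,F_M$ be the empirical distribution functions of its blocks, and let $\bar F$ be their average. Put $Z_j(y)=F_j(y)-q$. Let $\bar Z(y)$ and $m(y)$ be the mean and the median of $Z_1(y),\dots,Z_M(y)$.

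We also need a coarser median. Let $J=4\lfloor a\rfloor+5$, where $a$ is the mixing exponent in condition (i) below. Take $J$ consecutive stretches of length $\lfloor n/J\rfloor$ from the full sample. Let $m_0(y)+q$ be the median of their empirical distribution functions at $y$. With the thresholds
$$d_0=\tfrac p4\,e^{-\sqrt{\log n}},\qquad d=M^2n^{-1/2},$$
define, suppressing $y$,
$$\Gamma=\begin{cases}\bar Z\,\mathbf 1\{m_0>0\}, & |m_0|>d_0,\\ \bar Z\,\mathbf 1\{m>0\}, & |m_0|\le d_0,\ |m|>d,\\ \Phi(Z;m)\ \text{clipped to }[-d_0,d_0], & |m_0|\le d_0,\ |m|\le d.\end{cases}$$
The estimator $\tilde\mu_{p,h}$ is the average, over the two half-samples, of
$$\mu_p(\bar F)-p^{-1}\int\{\Gamma(y)-\bar Z(y)_+\}\,dy. \tag{4}$$
The integrand is constant between order statistics and vanishes outside the range of the data. Thus (4) is a finite sum, and it is location and scale equivariant.

## 3. MAIN RESULTS

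Let $\alpha(k)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over $A_1\in\sigma(Y_t:t\le0)$ and $A_2\in\sigma(Y_t:t\ge k)$.

Fix $a>1$, $r\ge1$, $A>0$, $B\ge2$ and $0<\eta<p$, and put $r_0=\lceil r\rceil-1$. Fix also a nonincreasing function $H:(0,1]\to[2,\infty)$ such that
$$u^{1/2}H(u)\ \text{is nondecreasing},\qquad \int_0^1u^{-1/a}H^2(u)\,du<\infty. \tag{5}$$
The integral condition is that of Doukhan, Massart and Rio (1994) at this mixing rate. Let $\mathcal P$ be the class of strictly stationary laws satisfying the following conditions.

(i) $\alpha(k)\le Ak^{-a}$ for all $k\ge1$.

(ii) $P\{|Y_1-\nu_p|>H(u)\}\le u$ for $0<u\le1$.

(iii) On $[q-\eta,q+\eta]$, the function $Q$ is $B$-Lipschitz and $r_0$ times differentiable, and $|Q^{(r_0)}(u)-Q^{(r_0)}(v)|\le B|u-v|^{r-r_0}$.

No smoothness of the joint distributions is required. Put
$$\xi_t=p^{-1}\{(Y_t-\nu_p)_+-E(Y_t-\nu_p)_+\},\qquad \bar\xi_n=n^{-1}\sum_{t=1}^n\xi_t,\qquad \sigma^2=\sum_{k\in\mathbb Z}E\xi_0\xi_k .$$
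Here $\bar\xi_n$ is the linear term of the sample ES and $\sigma^2$ is its asymptotic variance.

**Theorem 1.** *Let $0<\varepsilon<1/2$ and*
$$\rho_n=n^{-1+\varepsilon}+\Big(\int_0^{n^{-a}}H^2\Big)^{1/2}.$$
*There are positive constants $\lambda,C,n_0$, depending only on $\varepsilon$, $p$, $K$ and the parameters of $\mathcal P$, with the following property. For $n\ge n_0$, $P\in\mathcal P$ and $(\lambda n\log n)^{-1/2}\le h\le n^{-1/2}$,*
$$|E\tilde\mu_{p,h}-\mu_p|\le C\{h^{r+1}+n^{-a}H(n^{-a})\}, \tag{6}$$
$$\|\tilde\mu_{p,h}-\mu_p-\bar\xi_n\|_2\le C\rho_n, \tag{7}$$
$$|\mathrm{Var}(\tilde\mu_{p,h})-\mathrm{Var}(\bar\xi_n)|\le Cn^{-1/2}\rho_n . \tag{8}$$
*Moreover, $\rho_n=o(n^{-1/2})$ and $\mathrm{Var}(\tilde\mu_{p,h})\le C/n$. For each $P\in\mathcal P$ and any such sequence of bandwidths,*
$$\sqrt n\,(\tilde\mu_{p,h}-\mu_p)\xrightarrow{d}N(0,\sigma^2).$$

The next theorem shows that, at the smallest admissible bandwidth, neither term in (6) can be reduced.

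**Theorem 2.** *(a) There is $c>0$ such that, for all large $n$, every estimator $T_n=T_n(Y_1,\dots,Y_n)$ that is integrable under each $P\in\mathcal P$ satisfies*
$$\sup_{P\in\mathcal P}|E_PT_n-\mu_p|\ge c\,n^{-a}H(n^{-a}).$$

*(b) Let $\mathcal P_0$ consist of the independent sequences in $\mathcal P$. For each $v\ge0$ there is $c_v>0$ such that, for all large $n$, every estimator with $\sup_{\mathcal P_0}\mathrm{Var}(T_n)\le n^v$ satisfies*
$$\sup_{P\in\mathcal P_0}|E_PT_n-\mu_p|\ge c_v(n\log n)^{-(r+1)/2}.$$

Taking $h=(\lambda n\log n)^{-1/2}$ gives the exact order.

**Corollary.** *For every sufficiently large constant $C$,*
$$\inf_{T_n:\ \sup_{\mathcal P}\mathrm{Var}(T_n)\le C/n}\ \ \sup_{P\in\mathcal P}|E_PT_n-\mu_p|\ \asymp\ \beta_n:=(n\log n)^{-(r+1)/2}+n^{-a}H(n^{-a}).$$
*The order is the same if $C/n$ is replaced by $n^v$ for any fixed $v\ge0$.*

Condition (5) implies $\beta_n=o(1/n)$. The bias is therefore of smaller order than the worst-case bias of the sample ES for all admissible parameters. Part (a) of Theorem 2 compares processes at different locations. For location-equivariant estimators these can be recentred, so the bound then holds even over the members of $\mathcal P$ with $\nu_p=0$.

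The replacement of $n$ by $n\log n$ is familiar from polynomial approximation methods for nonsmooth functionals (Cai and Low, 2011; Jiao et al., 2015). Our proof of part (b) uses the higher-order information bounds of Bhattacharyya (1946). Derumigny and Schmidt-Hieber (2023) give general lower bounds for bias–variance trade-offs. Part (a) rests on an exact linear relation among four sampling distributions, in the spirit of the nonexistence arguments for unbiased estimators in Bickel and Lehmann (1969).

## 4. EXAMPLES

**Three kinds of tails.** The dependence term of $\beta_n$ takes the following forms.

| Tails | $H(u)$ | Restriction | $n^{-a}H(n^{-a})\asymp$ |
|---|---|---|---|
| Pareto type, index $\kappa>2$ | $Bu^{-1/\kappa}$ | $a>\kappa/(\kappa-2)$ | $n^{-a(1-1/\kappa)}$ |
| Exponential | $B\{2+\log(1/u)\}$ | $a>1$ | $n^{-a}\log n$ |
| Bounded | $B$ | $a>1$ | $n^{-a}$ |

In the first row, dependence determines the smallest bias exactly when $a(1-1/\kappa)\le(r+1)/2$. Further smoothness then does not improve the order. The bandwidth $h=n^{-1/2}$ is already optimal in that case, and it requires no knowledge of $\lambda$.

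**Geometric mixing.** Suppose, as in Chen (2008), that $\alpha(k)$ decays geometrically and $E|Y_1|^\kappa<\infty$ for some $\kappa>2$. Suppose also that the density is positive and twice continuously differentiable near $\nu_p$. Then (i)–(iii) hold with $r=3$, a Pareto envelope and any $a$, for suitable $A$, $B$ and $\eta$. Choosing $a$ with $a(1-2/\kappa)\ge2$ and the smallest admissible $h$ gives
$$E\tilde\mu_{p,h}-\mu_p=O\{(n\log n)^{-2}\},\qquad \mathrm{Var}(\tilde\mu_{p,h})=\mathrm{Var}(\bar\xi_n)+O(n^{-3/2+\varepsilon}).$$
By comparison, Chen's conditions keep the bandwidth of Scaillet's estimator roughly between $n^{-1/3}$ and $n^{-1/4}$, and the bias of that estimator has the order of the squared bandwidth.

**Averaging over paths.** In simulation, one may estimate the ES on each of $R$ independent paths of length $n$ and average the results. This divides the variance by $R$ and leaves the bias unchanged. By the Corollary, such an average can have worst-case mean squared error $O\{1/(Rn)\}$ if and only if $R=O\{1/(n\beta_n^2)\}$. In the preceding example this permits $R$ of order $n^3\log^4n$, whereas the sample ES requires $R=O(n)$.

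These results concern asymptotic orders. The thresholds in Section 2 were chosen for the proofs, and we make no claim about performance in small samples.

## APPENDIX: PROOFS

Throughout, $n$ is large. Until the proof of Theorem 2, all bounds are uniform in $P\in\mathcal P$, in $y$ and in the admissible $h$, and we take $\lambda\le1$. The symbol $\mathcal L$ denotes a factor bounded by $C(\log n)^C$, which may change from line to line. We use repeatedly that $d_0\mathcal L\to0$, that $d_0=n^{-o(1)}$, and that $e^{-cM}$ decays faster than every power of $n$.

Fix one half-sample and write
$$x=x(y)=F(y)-q,\qquad W_j=Z_j-x,\qquad s=\ell^{-1/2},\qquad b=\max(2,\,2a-\tfrac12).$$
Then $h\le s=o(d)$ and $2\le b<2a$.

Since $\{y:u\le F(y)<u'\}=[Q(u),Q(u'))$, the image of Lebesgue measure under $F$ is $dQ$ on $(0,1)$. In particular,
$$\mathrm{Leb}\{y:|x(y)|\le u\}\le2Bu,\qquad 0<u<\eta. \tag{A.1}$$

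The first lemma is the standard conditional quantile coupling (Rio, 2017, Chapter 5).

**Lemma 1.** *For $j=1,\dots,M$, let $X_j$ be a function of the $j$th block of the half-sample, with values in an interval of length one. On an enlarged space there are independent $X_1^*,\dots,X_M^*$ such that $X_j^*$ has the law of $X_j$ and $E|X_j-X_j^*|\le2\alpha(\ell)$.*

*Proof.* Take auxiliary uniform variables $U_j$, independent of each other and of the data, and put $\mathcal A_j=\sigma(X_i,U_i:i<j)$. The conditional distributional transform of $X_j$ given $\mathcal A_j$, randomized by $U_j$, is uniform and independent of $\mathcal A_j$. Let $X_j^*$ be its image under the quantile function of $X_j$. The $X_j^*$ are independent, and
$$E|X_j-X_j^*|=\int E\big|P(X_j\le u\mid\mathcal A_j)-P(X_j\le u)\big|\,du\le2\alpha(\ell).\qquad\square$$

**Lemma 2.** *There are constants $C$ and $t_0$ such that*
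$$\|W_j\|_b\le Cs,\qquad P(|m-x|>t_0s)\le n^{-a}\mathcal L,\qquad P(|m_0-x|>d_0/2)\le Cn^{-a}.$$

*Proof.* Let $S_\ell$ be a sum of $\ell$ consecutive terms of a centred stationary sequence bounded by one. If $b\ge2$ and $\sum k^{b/2-1}\alpha(k)<\infty$, then $E|S_\ell|^b\le C\ell^{b/2}$, where $C$ depends only on $b$ and a bound for this series (Yokoyama, 1980; Rio, 2017, Theorem 6.3). Since $b<2a$, the first claim follows.

If $|m-x|>t_0s$, at least $M/2$ of the indicators $\mathbf 1\{|W_j|>t_0s\}$ equal one. Each has mean at most $C/t_0^2$. Applying Lemma 1 to these indicators bounds the probability by
$$2^M(C/t_0^2)^{M/2}+2M\alpha(\ell).$$
For large $t_0$ the first term is at most $e^{-M}$. This proves the second claim.

Put $i=\lfloor a\rfloor+1$, so that $J=4i+1$. If $|m_0-x|>d_0/2$, then on at least $2i+1$ stretches the empirical distribution function misses $F(y)$ by more than $d_0/2$. At least $i$ of these stretches are pairwise nonadjacent. By Chebyshev's inequality and the definition of $\alpha$, a given set of $i$ nonadjacent stretches all miss with probability at most
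$$\{C/(nd_0^2)\}^i+i\,\alpha(\lfloor n/J\rfloor)\le Cn^{-a},$$
because $i>a$. There are at most $2^J$ such sets. $\square$

**Lemma 3.** *Define $\chi$ by $\phi(x)-x_+=h\chi(x/h)$. There are $C_0,c_0>0$ such that*
$$|\chi^{(k)}(u)|\le C_02^ke^{-c_0\sqrt{|u|}}\quad(u\ne0,\ k\ge0),\qquad \|\phi^{(k)}\|_\infty\le C_02^kh^{1-k}\quad(k\ge1). \tag{A.2}$$
*Furthermore,*
$$\Big|\int_{\{y:|x|\le2d\}}\{\phi(x)-x_+\}\,dy\Big|\le Ch^{r+1}. \tag{A.3}$$

*Proof.* The function $\chi$ is Lipschitz. By (2), it equals $\int_u^\infty(v-u)K(v)\,dv$ for $u>0$ and $\int_{-\infty}^u(u-v)K(v)\,dv$ for $u<0$. This gives (A.2). By Fubini's theorem,
$$\int u^j\chi(u)\,du=\frac{\int v^{j+2}K(v)\,dv}{(j+1)(j+2)}=0,\qquad j\ge0.$$

The integral in (A.3) equals $\int_{-2d}^{2d}h\chi(u/h)\,dQ(q+u)$. Let $Q_1$ be the Taylor polynomial of $Q(q+\cdot)$ at zero of degree $r_0$. Then $|Q(q+u)-Q_1(u)|\le B|u|^r$ for $|u|\le\eta$. Hence $Q_1-Q_1(0)$ is uniformly bounded on $[-\eta,\eta]$, and so the coefficients of $Q_1'$ are uniformly bounded.

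Since $d/h\ge M^2$, the vanishing moments of $\chi$ and (A.2) show that $Q_1$ contributes $O(e^{-cM})$. Integration by parts bounds the remaining contribution by
$$O(e^{-cM})+B\int|\chi'(u/h)|\,|u|^r\,du\le Ch^{r+1}.\qquad\square$$

**Lemma 4.** *If $\lambda$ is small enough, then for all $y$ with $|x|\le2d$,*
$$|E\Gamma-\phi(x)|\le d_0\,n^{1/2-a}\mathcal L,\qquad \|\Gamma\|_2\le\big(n^{-1/2+\varepsilon/2}+n^{1/4-a/2}\big)\mathcal L .$$

*Proof.* Fix $y$ and apply Lemma 1 to the $Z_j$. Put
$$W_j^*=Z_j^*-x,\qquad \Delta=\max_j|Z_j-Z_j^*|,\qquad \Phi^*=\Phi(Z^*;x).$$
The $W_j^*$ are independent and centred, so $E\Phi^*=\phi(x)$. Also
$$E\Delta/h\le2M\alpha(\ell)/h\le n^{1/2-a}\mathcal L. \tag{A.4}$$
We shall compare $\Gamma$ with $\Phi^*$.

*Step 1: a majorant.* For $S\subset\{1,\dots,M\}$, let $W^*_{-S}$ be the vector $W^*$ with the coordinates in $S$ removed. Define
$$V=C_0h\sum_S\sum_{k=0}^{M-|S|}\frac{2^{k+|S|}h^{-k}\,|e_k(W^*_{-S})|}{(M)_{k+|S|}}.$$
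The terms with $S=\emptyset$ and (A.2) give $|\Phi^*-\phi(x)|\le V$. Next, expand
$$e_k(W)=\sum_{|S|\le k}e_{k-|S|}(W^*_{-S})\prod_{j\in S}(Z_j-Z_j^*).$$
On the event $\{\Delta\le h\}$ this yields
$$\sum_{k=0}^MC_02^kh^{1-k}\frac{|e_k(W)|}{(M)_k}\le V,\qquad |\Phi(Z;x)-\Phi^*|\le V\Delta/h . \tag{A.5}$$

To bound $V$, write $e_k(W^*)=\sum_jW_j^*\,e_{k-1}(W_1^*,\dots,W_{j-1}^*)$, which is a sum of martingale differences. The inequalities of Burkholder and Minkowski, independence and Lemma 2 give
$$\|e_k(W^*)\|_b^2\le Cs^2\sum_j\|e_{k-1}(W_1^*,\dots,W_{j-1}^*)\|_b^2 .$$
By induction, $\|e_k(W^*)\|_b^2\le(Cs^2)^k\binom Mk\le(Cs^2M)^k/k!$. The same bound holds for each subvector.

We have $(M)_j\ge(M/e)^j$, $\binom Mj\le M^j/j!$ and $s^2/M\le3/n$. Also $\sum_kz^k/\sqrt{k!}\le\sqrt2e^{z^2}$ for $z\ge0$, by the Cauchy–Schwarz inequality. Therefore
$$\|V\|_b\le C_0h\sum_{j\ge0}\frac{(2e)^j}{j!}\sum_{k\ge0}\frac{\{Cs/(h\sqrt M)\}^k}{\sqrt{k!}}\le Ch\,e^{C_1/(nh^2)}\le Cn^{-1/2+C_1\lambda},$$
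where $C_1$ does not depend on $\lambda$.

Fix $\lambda\le1$ with $C_1\lambda\le\min\{\varepsilon/2,\,1/(24b)\}$, and put $V_1=V+|\bar Z|$. Since $\|\bar Z\|_b\le Cd$ and $b/2\ge a-1/4$,
$$\|V_1\|_b\le n^{-1/2+\varepsilon/2}\mathcal L,\qquad E(V_1/d_0)^b\le n^{-b/2+1/24+o(1)}\le n^{1/2-a}. \tag{A.6}$$

*Step 2: a good event.* Let $\Pi=\prod_j\{|W_j^*|+(1+t_0)s\}$. By independence, $E\Pi\le(C_2s)^M$ for a constant $C_2$. Let $\mathcal G$ be the event on which
$$|m_0-x|\le d_0/2,\quad |m-x|\le t_0s,\quad \Delta\le h,\quad \Pi\le(eC_2s)^M,\quad V\le d_0/2 .$$
Lemma 2, (A.4), (A.6) and Markov's inequality give
$$P(\mathcal G^c)\le n^{1/2-a}\mathcal L. \tag{A.7}$$

*Step 3: comparison on $\mathcal G$.* On $\mathcal G$ we have $|m_0|\le d_0$. Suppose first that $|m|\le d$. The derivative of (3) in $u$ telescopes:
$$\frac{\partial}{\partial u}\Phi(z;u)=\frac{\phi^{(M+1)}(u)}{M!}\prod_{j=1}^M(z_j-u).$$
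For $u$ between $x$ and $m$ we have $\prod_j|Z_j-u|\le\Pi$. Hence
$$|\Phi(Z;m)-\Phi(Z;x)|\le C\{Cs/(hM)\}^M\le e^{-M},$$
because $s/(hM)\le C(\log n/M)^{1/2}\to0$. Moreover $|\phi(x)|\le Cd$, so (A.5) gives $|\Phi(Z;m)|\le Cd+V+e^{-M}\le d_0$. The clipping is therefore inactive, and $|\Gamma-\Phi(Z;x)|\le e^{-M}$.

Suppose next that $|m|>d$. Then $|x|\ge d/2$ and $x$ has the sign of $m$, so $\Gamma=\bar Z\,\mathbf 1\{x>0\}$. This is the value of (3) at $z=Z$ and $u=x$ when $\phi$ is replaced by the positive part function. By (A.2) and (A.5),
$$|\Gamma-\Phi(Z;x)|=\Big|\sum_{k=0}^Mh^{1-k}\chi^{(k)}(x/h)\frac{e_k(W)}{(M)_k}\Big|\le e^{-cM}V .$$

In both cases, the second inequality in (A.5) now gives
$$|\Gamma-\Phi^*|\le e^{-cM}+d_0\Delta/h\qquad\text{on }\mathcal G. \tag{A.8}$$

*Step 4: expectations.* On the whole space, $|\Gamma|\le d_0+|\bar Z|$ and $|\Phi^*|\le d_0+V$. Thus, for $j=1,2$,
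$$|\Gamma-\Phi^*|^j\le Cd_0^j\{1+(V_1/d_0)^b\}.$$
Use this on $\mathcal G^c$, and use (A.8) on $\mathcal G$, where $\Delta/h\le1$. By (A.4), (A.6) and (A.7),
$$E|\Gamma-\Phi^*|^j\le d_0^j\,n^{1/2-a}\mathcal L,\qquad j=1,2.$$
Since $E\Phi^*=\phi(x)$ and $\|\Phi^*\|_2\le Cd+\|V\|_b$, the lemma follows. $\square$

**Proof of Theorem 1.** Put $D(y)=\Gamma(y)-\bar Z(y)\mathbf 1\{x\ge0\}$, so that $|D|\le2$. Note that $x\ge0$ exactly when $y\ge\nu_p$. By (1), the error of the half-sample estimator (4) is
$$-p^{-1}\int(\Gamma-x_+)\,dy=\frac1{M\ell}\sum_{t\in\text{half-sample}}\xi_t-p^{-1}\int D(y)\,dy. \tag{A.9}$$
We split the last integral into three regions.

*Region 1: $|x|>2d_0$.* Suppose $x>2d_0$ and $D\ne0$. Then $m_0\le d_0$, which has probability at most $Cn^{-a}$ by Lemma 2. This event also forces at least half of the $J$ stretches to put empirical mass at least $p/2$ above $y$. By Markov's inequality, its probability is at most $4\{1-F(y)\}/p$. The case $x<-2d_0$ is the same, with $F(y)$ in place of $1-F(y)$. Writing $G(t)=P(|Y_1-\nu_p|\ge t)$, we obtain
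$$P\{D(y)\ne0\}\le C\min\{n^{-a},G(|y-\nu_p|)\}.$$

By (ii), $u<G(t)$ implies $t\le H(u)$. Consequently
$$\int_0^\infty jt^{j-1}\min\{n^{-a},G(t)\}\,dt\le\int_0^{n^{-a}}H^j,\qquad j=1,2.$$
For the second moment, bound $P\{D(y)\ne0,\,D(y')\ne0\}$ using whichever of $y,y'$ is farther from $\nu_p$. It follows that
$$E\Big(\int_{|x|>2d_0}|D|\,dy\Big)^j\le C\int_0^{n^{-a}}H^j,\qquad j=1,2 .$$
By the monotonicity in (5), $\int_0^{n^{-a}}H\le2n^{-a}H(n^{-a})$.

*Region 2: $2d<|x|\le2d_0$.* Suppose $|m_0-x|\le d_0/2$ and $|m-x|\le t_0s$. If $|m_0|>d_0$, then $m_0$ has the sign of $x$. In any case $|m|>d$ and $m$ has the sign of $x$. Thus $D=0$, and Lemma 2 gives $P(D\ne0)\le n^{-a}\mathcal L$. By (A.1), the region has length at most $Cd_0$. Its contribution is therefore $o(n^{-a})$ in $L^1$ and $o(n^{-a/2})$ in $L^2$.

*Region 3: $|x|\le2d$.* This region has length at most $Cd\le n^{-1/2}\mathcal L$. Since $ED=E\Gamma-x_+$, Lemmas 3 and 4 give
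$$\Big|\int_{|x|\le2d}ED\,dy\Big|\le Ch^{r+1}+d_0n^{-a}\mathcal L=Ch^{r+1}+o(n^{-a}).$$
Also $\|D\|_2\le\|\Gamma\|_2+Cd$. By Lemma 4 and Minkowski's inequality, the contribution in $L^2$ is $O(n^{-1+\varepsilon})+o(n^{-a/2})$.

Now average (A.9) over the two half-samples. The linear terms average to $\bar\xi_{2M\ell}$, which is centred and differs from $\bar\xi_n$ by $O(M/n)$ in $L^2$. Since $H\ge2$, the bounds for the three regions prove (6) and (7).

By (5),
$$n\int_0^{n^{-a}}H^2\le\int_0^{n^{-a}}u^{-1/a}H^2(u)\,du\to0,$$
so $\rho_n=o(n^{-1/2})$.

The tail quantile function $Q_\xi$ of $|\xi_1|$ is at most $CH$. By (i) and (5), the series $\sum_k\int_0^{2\alpha(k)}Q_\xi^2$ is therefore bounded uniformly on $\mathcal P$. Rio's inequality $|E\xi_0\xi_k|\le2\int_0^{2\alpha(k)}Q_\xi^2$ (Rio, 2017, Theorem 1.1) gives $\mathrm{Var}(\bar\xi_n)\le C/n$. Together with (7), this proves (8) and the variance bound. Convergence of the same series is the hypothesis of the central limit theorem of Doukhan, Massart and Rio (1994). Hence $\sqrt n\,\bar\xi_n\to N(0,\sigma^2)$ in distribution, and (7) transfers this limit to $\tilde\mu_{p,h}$. $\square$

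**Proof of Theorem 2(a).** Mark each integer independently with probability
$$\pi_n=\min(A,1)\,3^{-a}n^{-a-1}/6 .$$
Call $j$ a start if it is marked and none of $j-2n,\dots,j-1$ is marked. A given integer is a start with probability $\tau=\pi_n(1-\pi_n)^{2n}$, and distinct starts are more than $2n$ apart.

Set $\zeta_t=1$ if there is a start in $\{t-n+1,\dots,t\}$, and $\zeta_t=0$ otherwise. Then $\delta:=P(\zeta_t=1)=n\tau$ satisfies $cn^{-a}\le\delta\le n^{-a}$. Put $w=H(\delta)-1\ge1$. Let the $X_t$ be independent and uniform on $[0,1]$, and independent of the marks. Consider the four stationary processes
$$P_0:\ X_t,\qquad P_1:\ X_t+w,\qquad P_2:\ X_t+w\zeta_t,\qquad P_3:\ X_t+w(1-\zeta_t).$$

*All four belong to $\mathcal P$.* This is clear for $P_0$ and $P_1$. For the other two, $\zeta_t$ depends only on the marks in $\{t-3n+1,\dots,t\}$, so $\alpha(k)=0$ for $k\ge3n$. Erasing all marks at times $j\le0$ produces a version of $(Y_t)_{t\ge1}$ that is independent of $(Y_t)_{t\le0}$. This version differs from the original with probability at most $3n\pi_n$. Hence, for $k<3n$,
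$$\alpha(k)\le6n\pi_n\le A(3n)^{-a}\le Ak^{-a},$$
which proves (i).

Next, $|Y_t-\nu_p|\le1$ when $\zeta_t=0$, and $|Y_t-\nu_p|\le w+1=H(\delta)$ always. The first fact gives (ii) for $u\ge\delta$, and the second gives it for $u<\delta$. Finally, $Q$ is affine with slope $1/(1-\delta)$ on $[q-\eta,q+\eta]$, which gives (iii).

*A linear relation.* At most one start affects $(\zeta_1,\dots,\zeta_n)$, and it lies in $\{2-n,\dots,n\}$. Each of the $2(n-1)$ nonconstant monotone binary strings therefore has probability $\tau$. The string of ones also has probability $\tau$, and the string of zeros has probability $1-(2n-1)\tau$. Complementation permutes the nonconstant monotone strings and swaps the two constant ones. Thus, for every estimator,
$$E_2T_n-E_3T_n-(1-2\delta)(E_0T_n-E_1T_n)=0. \tag{A.10}$$

*The ES violates this relation.* Its four values are
$$\mu^{(0)}=1-\frac p2,\qquad \mu^{(2)}=\frac1p\Big\{\frac{(1-\delta)^2-q^2}{2(1-\delta)}+\delta\Big(w+\frac12\Big)\Big\},$$
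$$\mu^{(1)}=w+1-\frac p2,\qquad \mu^{(3)}=w+1-\frac p{2(1-\delta)}.$$
Expanding in $\delta$ gives, with a remainder that does not involve $w$,
$$\mu^{(2)}-\mu^{(3)}-(1-2\delta)(\mu^{(0)}-\mu^{(1)})=\frac{1-2p}{p}\,\delta\Big(w-\frac12\Big)+O(\delta^2).$$
Since $p<1/2$ and $w-\frac12\ge H(\delta)/4\ge H(n^{-a})/4$, the right side is at least $cn^{-a}H(n^{-a})$. By (A.10), one of the four biases is at least a quarter of this in absolute value. $\square$

**Proof of Theorem 2(b).** Fix $\eta'\in(\eta,p)$. Let $\psi$ be continuous and piecewise linear on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $\psi=1$ on $[q-\eta',q+\eta']$. Put
$$I=2\int_0^1\psi'^2,\qquad k=\lceil(v/2+r+1)\log_2n\rceil,\qquad \omega=\pi\sqrt{knI},\qquad \theta_j=j\pi/\omega .$$
Then $\theta_k\to0$. For $0\le\theta\le\theta_k$, let the $U_t$ be independent with density $g_\theta=1+\theta\psi'\ge1/2$ on $[0,1]$. Set $Y_t=Q_0(U_t)$, where
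$$Q_0(u)=u+\tfrac14\omega^{-r}\sin\{\omega(u-q)\}.$$

We have $3/4\le Q_0'\le5/4$, and the quantile function of $Y_t$ is $Q_0(u-\theta)$ on $[q-\eta,q+\eta]$. The $r_0$th derivative of the sine term has increments at most
$$\tfrac14\omega^{r_0-r}\min(2,\omega|u-u'|)\le\tfrac12|u-u'|^{r-r_0}.$$
Also $|Y_t-\nu_p|\le5/4$. All these laws therefore belong to $\mathcal P_0$.

Their ES is $\mu(\theta)=p^{-1}\int_{q-\theta}^1Q_0\,g_\theta$. Since $\psi'$ vanishes near $q$, this is a quadratic polynomial in $\theta$ plus $(4p)^{-1}\omega^{-r-1}\cos(\omega\theta)$. As $k\ge3$,
$$\sum_{j=0}^k(-1)^j\binom kj\mu(\theta_j)=\frac{2^k\omega^{-r-1}}{4p}. \tag{A.11}$$

The function $\gamma(\theta)=E_\theta T_n$ is a polynomial. Put $\Lambda_t=\psi'(U_t)/g_\theta(U_t)$. These variables are independent and centred, with variance at most $I$. Differentiating the product density gives
$$\gamma^{(k)}(\theta)=k!\,E_\theta\{T_n\,e_k(\Lambda_1,\dots,\Lambda_n)\}.$$
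The variable $e_k(\Lambda_1,\dots,\Lambda_n)$ is centred and has variance at most $\binom nkI^k$. By the Cauchy–Schwarz inequality,
$$|\gamma^{(k)}(\theta)|\le n^{v/2}(knI)^{k/2}=n^{v/2}(\omega/\pi)^k .$$
The $k$th difference of $\gamma$ with step $\pi/\omega$ is therefore at most $n^{v/2}$ in absolute value. Comparing this with (A.11) gives
$$\max_{0\le j\le k}|\gamma(\theta_j)-\mu(\theta_j)|\ge\frac{\omega^{-r-1}}{4p}-2^{-k}n^{v/2}\ge\frac{\omega^{-r-1}}{4p}-n^{-r-1}.$$
Since $\omega\asymp\sqrt{n\log n}$, the proof is complete. $\square$
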